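# How High Must the Order Be? Sharp Degree Bounds for Centered Kernel Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mai & Couillet (2018) regularize semi-supervised scores with $\alpha I-K$, where $K$ is a centered kernel matrix, and with its powers. They leave the choice of a general polynomial in $K$ open. This article determines what such polynomials can gain when labels are scarce. We consider the linear kernel on two-class Gaussian mixtures with a common covariance and a regular limiting spectrum. First $p/n\to c_0<1$, and then the labelled fraction $\gamma$ tends to zero.

A regularizer of fixed degree $d$ exploits at most $d$ outlying eigenvalue locations. The iterated regularizer exploits at most one spectral gap, whatever its order. It can therefore be almost uninformative on a mixture that another polynomial classifies almost perfectly. For an absolutely continuous family of outliers above the bulk, we find the exact best performance at degree $\tau\log(1/\gamma)$, for all but countably many $\tau$. It is given by two Green functions and attained by explicit positive definite regularizers.

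## 1. Introduction

Semi-supervised learning is most useful when nearly all data are unlabelled. Laplacian regularization makes little use of such data in high dimension, and Mai & Couillet (2018) repair it by replacing the Laplacian with $\alpha I-K$. Their analysis covers an isotropic mixture, where $K$ has at most one outlying eigenvalue. They also observe that any polynomial in $K$ could be used but that choosing it is difficult, and they settle on $(\alpha I-K)^m$. This iterated method gives large gains on one of their two datasets. They do not analyse it, and they leave multiple outliers to future work.

Mai & Couillet (2021) extend the analysis of the first-order method to general covariances. Lelarge & Miolane (2019) compute the Bayes risk of the isotropic model. Neither work bounds the degree that a regularizer needs.

The closest results concern supervised spectral shrinkage. Lolas (2020) optimizes shrinkage for discriminant analysis, and Lu, Goodhill & Hu (2026) approach the optimal regression filter in Krylov spaces. Lecoiu, Mukherjee & Sur (2026) realize the optimal regression filter for finitely many spikes by multi-step self-distillation, which is similar in spirit to our Theorem 1. Lower bounds on matrix-vector products, such as those of Simchowitz, El Alaoui & Recht (2018), do not apply here, because a regularizer is inverted.

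Our impossibility results hold simultaneously for all polynomials of the permitted form and all scores on the labelled points. They therefore cover every tuning rule, even one that sees the true classes. The main result, Theorem 2, is an exact trade-off between degree and performance for a continuum of outliers above the bulk.

Section 2 sets up the problem and Section 3 describes the optimal regularizers. Section 4 gives two test mixtures and Section 5 states the theorems. The proofs are in the supplementary material.

## 2. Background

### 2.1. Problem setup

The columns of $X\in\mathbb R^{p\times n}$ are independent, with
$$x_i\sim\mathcal N(\bar\mu+s_i\mu,\,C).$$
The class vector $s$ takes two values, normalized so that $1_n^{\mathsf T}s=0$ and $\|s\|^2=n$. The norms of $\mu$, $C$ and $C^{-1}$ are bounded.

As $n\to\infty$, we let $p/n\to c_0\in(0,1)$ and $n_l/n\to\gamma\in(0,1)$, where $n_l$ is the number of labelled points. The class proportions have the same positive limits among labelled and unlabelled points. The vector $y\in\mathbb R^n$ vanishes on the unlabelled points and holds the centered labels on the others. It is scaled so that $\|y\|^2=n_l$ and $\|y_l-s_l\|=o(\sqrt n)$.

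The centered kernel matrix is
$$K=\tfrac1nPX^{\mathsf T}XP,\qquad P=I_n-\tfrac1n1_n1_n^{\mathsf T}.$$

A score vector $f$ is judged by $R^2(f)$, the squared empirical correlation between its unlabelled part $f_u$ and $s_u$. We set $R^2=0$ if $f_u$ is constant. Remark 1 converts $R^2$ into accuracy.

We write $\overline{\lim}\,Z\le r$ if, for every $\epsilon>0$ and all small enough $\gamma$, $\mathbb P(Z>r+\epsilon)\to0$ as $n\to\infty$. The notation $\underline{\lim}$ is symmetric. Throughout, $L=\log(1/\gamma)$.

### 2.2. Higher order regularization

A *regularizer* is a real polynomial $g$ with $g(0)\ne0$. Let $D_l$ be the projector on the labelled coordinates. The method of Mai & Couillet (2018) outputs
$$f=\big(D_l+\lambda^{-1}g(K)\big)^{-1}y. \tag{1}$$
When $\gamma<1-c_0$, this inverse cannot exist if $g(0)=0$. Their two algorithms use $g(t)=\alpha-t$ and, following Zhou & Belkin (2011), $g(t)=(\alpha-t)^m$.

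Both (1) and its hard-constraint version $f_l=y_l$ satisfy
$$[g(K)f]_u=0. \tag{2}$$
For a class $\mathcal G$ of regularizers, define
$$\operatorname{Best}(\mathcal G)=\sup\{R^2(f):\ g\in\mathcal G,\ f\text{ satisfies (2)}\}.$$
The labelled scores $f_l$ are free in this supremum.

We denote by $\mathcal P_d$ the regularizers of degree at most $d$. We denote by $\mathcal I_d$ the iterated ones with $\alpha\neq0$ and $m\le d$, allowing $d=\infty$.

### 2.3. Bulk and outliers

Let $(\ell_i,u_i)$ be the eigenpairs of $K$ on $1_n^\perp$, and put
$$\rho_n=\frac1{n-1}\sum_i\delta_{\ell_i},\qquad \nu_n=\frac1n\sum_i(u_i^{\mathsf T}s)^2\delta_{\ell_i}.$$
A *band set* is a nonempty finite union of compact intervals of positive length. Lebesgue measure is written $|\cdot|$.

**Assumption 1** (Regular spectrum). *Weakly in probability, $\rho_n\to\rho$ and $\nu_n\to\nu$, where:*

- *$\rho$ is the sum of $(1-c_0)\delta_0$ and a measure equivalent to Lebesgue measure on a band set $B\subset(0,\infty)$;*
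- *the restriction of $\nu$ to $\operatorname{supp}\rho$ is absolutely continuous with respect to $\rho$.*

We call $B$ the *bulk* and write $b=\max B$. The components of $\mathbb R\setminus\operatorname{supp}\rho$ are the *gaps*. The restriction $\nu_{\rm out}$ of $\nu$ to the gaps measures the class information carried by outlying eigenvectors.

To obtain examples, let $(\theta_j,e_j)$ be the eigenpairs of $\Sigma=C+\mu\mu^{\mathsf T}$, and define the probability measure
$$\omega_n=(1-\mu^{\mathsf T}\Sigma^{-1}\mu)\,\delta_0+\sum_j\frac{(e_j^{\mathsf T}\mu)^2}{\theta_j}\,\delta_{\theta_j}.$$
The following is a standard spiked-model computation.

**Proposition 1** (Spiked mixtures). *Suppose that the eigenvalue distribution of $\Sigma$ converges to a finitely supported $H$, and that $\omega_n\to\omega$. Put*
$$\psi(\theta)=\theta+c_0\int\frac{\theta x}{\theta-x}\,H(dx).$$
*Suppose that $\omega$-almost every $\theta>0$ lies outside $\operatorname{supp}H$ and satisfies $\psi'(\theta)>0$. Then Assumption 1 holds, and $\nu_{\rm out}$ is the image under $\psi$ of $\psi'(\theta)1_{\theta>0}\,\omega(d\theta)$.*

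### 2.4. Green functions

The Green function of a band set $E$ is
$$G_E(z)=\int\log|z-t|\,m_E(dt)-\log\operatorname{cap}E,$$
where $m_E$ is the equilibrium probability measure of $E$. It is continuous, zero on $E$, and positive and harmonic off $E$. It increases as one moves away from the convex hull of $E$ along $\mathbb R$. For an interval $E$ and real $t$,
$$G_E(t)=\operatorname{arccosh}\big(1+2\operatorname{dist}(t,E)/|E|\big).$$

We use three classical facts (Ransford, 1995, §5.5; Borwein & Erdélyi, 1995, §5.1). Here $\|\cdot\|_E$ is the supremum norm on $E$, and $\pi$ is a polynomial of degree at most $d$.

- **Bernstein–Walsh inequality.** $|\pi(z)|\le\|\pi\|_E\,e^{dG_E(z)}$.
- **Extremal polynomials.** There are real polynomials $T_{E,j}$ of degree $j$ with $\|T_{E,j}\|_E=1$ and $j^{-1}\log|T_{E,j}|\to G_E$ locally uniformly off $E$. Normalized Fekete polynomials qualify, as do Chebyshev polynomials when $E$ is an interval.
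- **Remez inequality.** For an interval $I$ and measurable $A\subset I$, $\|\pi\|_I\le(4|I|/|A|)^d\|\pi\|_A$. If $|A|\ge|I|/2$, the factor can be replaced by $\exp\big(O(d\sqrt{|I\setminus A|/|I|})\big)$.

Applying Remez and then Bernstein–Walsh to $T_{E',j}$ gives, for fixed $E$ and band sets $E'$,
$$G_{E'}\le G_E+O\big(|E\setminus E'|^{1/2}\big)\quad\text{as }|E\setminus E'|\to0. \tag{3}$$

## 3. Algorithms and motivation

### 3.1. Chebyshev regularization

The algorithm targets a band set $E$ of outliers above the bulk. Its two branches adapt the classical Chebyshev filters of types I and II.

> **Algorithm 1** Chebyshev centered kernel learning
>
> 1. **Input:** $K$, $y$, the bulk $B$, a band set $E\subset(b,\infty)$ and a degree $d$.
> 2. Set $j=\lfloor d/2\rfloor-1$ and $\lambda=\gamma$.
> 3. If $G_E(b)\ge G_B(\min E)$, take $g(t)=1+L^{-1}T_{E,j}(t)^2$ and return $f_u$ from (1).
> 4. Otherwise, take $g(t)=1+L^{-1}\sqrt\gamma\,t^2\,T_{B,j}(t)^2$ and return $-f_u$ from (1).

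### 3.2. Motivation

This subsection is heuristic. For small $\lambda$, the scores are nearly proportional to $h(K)y$, where $h=1/g$. The vector $y$ is $\gamma s$ plus noise of size $\sqrt\gamma$ per coordinate. Adding a constant to $h$ does not change the unlabelled scores, because $y_u=0$.

An outlier is thus visible when its value of $h$ differs from the bulk values by $\gamma^{-1/2}$ times their spread. There are three ways to arrange this:

1. Keep $g$ flat on the outliers and let it grow on the bulk.
2. Keep $g$ flat on the bulk and let it grow on the outliers. This penalizes the informative eigenvectors, which explains the sign change in step 4.
3. Make $g$ moderately flat on both sets, so that the two gains multiply.

The key step of the lower bound is that the third way never beats the better of the first two.

## 4. Two test mixtures

Fix $\eta\in(0,1)$. We specify $\Sigma$ and $\mu$ with $\mu^{\mathsf T}\Sigma^{-1}\mu=1-\eta$. Then $C=\Sigma-\mu\mu^{\mathsf T}\succeq\eta\Sigma$ is a valid covariance.

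**Mixture A: one outlier in each of $k$ gaps.** Let $\Sigma$ have simple eigenvalues $\theta_j=2j$ for $1\le j\le k$. Split its other eigenvalues evenly among $1,3,\dots,2k+1$. Take $c_0=\eta$ and
$$\mu=\sum_{j=1}^k\sqrt{(1-\eta)\theta_j/k}\;e_j.$$
Here $\psi'(\theta_j)=1-c_0\int x^2(\theta_j-x)^{-2}H(dx)$ lies between $1-\eta(2k+1)^2$ and $1$. We choose $\eta$ small enough that
$$(1-\eta)\big(1-\eta(2k+1)^2\big)>1-1/k.$$
Proposition 1 then shows that $\nu_{\rm out}$ has $k$ atoms. Each has mass at most $1/k$, and their total mass exceeds $1-1/k$. They lie in distinct gaps (Section S1).

**Mixture B: a band of outliers.** Let $\Sigma$ be the identity apart from $k_n$ spikes, with $k_n\to\infty$ and $k_n=o(n)$. Space the spikes evenly in $[\theta_-,\theta_+]$, where $\theta_+>\theta_->1+\sqrt{c_0}$, and give each the weight $(1-\eta)/k_n$ in $\omega_n$. Then
$$B=[(1-\sqrt{c_0})^2,(1+\sqrt{c_0})^2],$$
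and $\nu_{\rm out}$ has a positive density on $J=[\psi(\theta_-),\psi(\theta_+)]$.

## 5. Theoretical support

All statements are in the setting of Section 2.1, under Assumption 1.

### 5.1. Main results

**Theorem 1** (Fixed degree). *Fix $d$, and let $V_d$ be the total mass of the $d$ heaviest atoms of $\nu_{\rm out}$, or of all its atoms if there are fewer. Then*
$$\overline{\lim}\,\operatorname{Best}(\mathcal P_d)\le V_d.$$
*Conversely, let $\pi$ be the monic polynomial whose roots are these atoms, and use (1) with $\lambda=\gamma$.*

*(a) The positive regularizer $1+\gamma^{-3/4}\pi^2$ gives $\underline{\lim}\,R^2\ge V_d$.*

*(b) Suppose that, for some finite set $F$, every neighbourhood of $\operatorname{supp}\rho\cup F$ contains the spectrum of $K$ with probability tending to one. Then $1+\gamma^{-3/4}\pi$ also gives $\underline{\lim}\,R^2\ge V_d$, so the bound is attained at degree $d$.*

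The hypothesis of (b) holds when $\Sigma$ is the identity apart from finitely many fixed spikes (Section S1).

If $\nu_{\rm out}$ has no atoms, no fixed degree helps. The right scale is then $d\asymp L$. For a band set $E\subset(b,\infty)$, define
$$\Gamma(E)=\max\{G_E(b),\,G_B(\min E)\},\qquad \mathcal R(\tau)=\sup\Big\{\nu(E):\ \Gamma(E)>\frac1{2\tau}\Big\}.$$

**Theorem 2** (Exact trade-off at logarithmic degree). *Suppose that $\nu_{\rm out}$ is absolutely continuous and carried by $(b,\infty)$. Let $\tau>0$ and $d=\lfloor\tau L\rfloor$. Then*
$$\mathcal R(\tau)\le\underline{\lim}\,\operatorname{Best}(\mathcal P_d)\le\overline{\lim}\,\operatorname{Best}(\mathcal P_d)\le\mathcal R(\tau+).$$
*Moreover, Algorithm 1 gives $\underline{\lim}\,R^2\ge\nu(E)$ for every $E$ with $\Gamma(E)>1/(2\tau)$.*

Since $\mathcal R$ is nondecreasing, the two ends agree for all but countably many $\tau$. At those $\tau$, nothing is gained from indefinite regularizers, hard constraints or oracle labelled scores.

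**Theorem 3** (The iterated method). *With no restriction on the order,*
$$\overline{\lim}\,\operatorname{Best}(\mathcal I_\infty)\le\max_{O\text{ a gap}}\nu(O).$$
*Suppose further that $\nu_{\rm out}$ is equivalent to Lebesgue measure on an interval $J=[a,a']$ with $a>b$. Then*
$$\overline{\lim}\,\operatorname{Best}(\mathcal I_{\lfloor\tau L\rfloor})<\nu(J)\quad\text{whenever}\quad\tau<\frac1{2\log\big(1+2(a-b)/|J|\big)}.$$

### 5.2. Asymptotic performance

**Remark 1** (From correlation to accuracy). Suppose the classes are balanced. Let $g$ and $\lambda$ be deterministic, or chosen from $y$, the spectrum of $K$ and labelled blocks of functions of $K$.

The law of $f_u$ is then invariant under rotations fixing $1_{n_u}$ and $s_u$. So $f_u$ is a combination of these two vectors and an independent, uniformly distributed direction orthogonal to them. Within each class, the rescaled entries of that direction have an asymptotically standard normal empirical distribution. The best threshold rule therefore has accuracy
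$$\Phi\Big(\sqrt{R^2/(1-R^2)}\Big)+o_{\mathbb P}(1),$$
where $\Phi$ is the Gaussian distribution function.

**Conclusion 1** (From chance to near perfection). *On Mixture A, the iterated method has $\overline{\lim}\,R^2\le1/k$, uniformly in $\alpha$, $m$ and $\lambda$. All regularizers of degree $d$ have $\overline{\lim}\,R^2\le d/k$. A positive regularizer of degree $2k$ has $\underline{\lim}\,R^2\ge1-1/k$.*

This follows directly from Theorems 1 and 3.

**Conclusion 2** (A sharp degree threshold). *On Mixture B, let $\Delta=\operatorname{dist}(J,B)$ and*
$$\tau_*=\frac1{2\operatorname{arccosh}\big(1+2\Delta/\min(|J|,|B|)\big)}.$$
*At degree $\lfloor\tau L\rfloor$, Algorithm 1 with $E=J$ reaches $R^2=\nu(J)$ if $\tau>\tau_*$. No regularizer does so if $\tau<\tau_*$.*

For small $\Delta$, the optimal degree is about $\frac L4\sqrt{\min(|J|,|B|)/\Delta}$. By Theorem 3, the iterated method needs an order of at least about $\frac L4|J|/\Delta$.

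## 6. Conclusion

With few labels, the first-order centered kernel method exploits a single outlier location, and iterating it cannot reach beyond one gap. For an absolutely continuous family of outliers above the bulk, Algorithm 1 with a suitable target set needs the least possible degree, to leading order.

These bounds concern polynomial regularization and are not information-theoretic. They are proved for the linear kernel, with $n\to\infty$ before $\gamma\to0$. The attaining regularizers use the soft constraint and are built from the limiting measures. On Mixture B, they need only the endpoints of $B$ and $J$. The exact trade-off for diffuse outliers in several gaps remains open.

# Supplementary material

"With high probability" refers to $n\to\infty$ at fixed $\gamma$. From Section S3 on, $o(1)$ refers to $\gamma\to0$. For $A\subset\mathbb R$, $A^\gamma$ is the $\gamma$-neighbourhood of $A$. The orthogonal projector on a subspace $\mathcal V$ is $\Pi_{\mathcal V}$.

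Let $\mathcal W=\{1_n,s\}^\perp$. The vector $\bar x=Xs/n\sim\mathcal N(\mu,C/n)$ is independent of the Wishart matrix $V=X\Pi_{\mathcal W}X^{\mathsf T}/n$. The nonzero eigenvalues of $K$ are those of $V+\bar x\bar x^{\mathsf T}$. Since $c_0<1$, with high probability they lie in a fixed interval $[b_0,\Lambda]$ with $b_0>0$.

## S1. Proof of Proposition 1

The matrices $C$ and $\Sigma$ have the same limiting eigenvalue distribution $H$. The Stieltjes transform $q(z)=\int(t-z)^{-1}\rho(dt)$ solves the Marčenko–Pastur equation
$$z=-\frac1q+c_0\int\frac{x}{1+xq}\,H(dx). \tag{4}$$
We use two known results.

- For $\operatorname{Im}z>0$ and deterministic $A$ of bounded trace norm, $\operatorname{tr}A[(V-z)^{-1}+z^{-1}(I+qC)^{-1}]\to0$ almost surely (Rubio & Mestre, 2011).
- The function $q$ extends continuously to $\mathbb R\setminus\{0\}$, where $\rho$ has density $\operatorname{Im}q/\pi$. If $\theta>0$ is outside $\operatorname{supp}H$ and $\psi'(\theta)>0$, then $\psi(\theta)\notin\operatorname{supp}\rho$ and $q(\psi(\theta))=-1/\theta$ (Silverstein & Choi, 1995).

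For finitely supported $H$, the function $q$ is algebraic, so the density is positive on finitely many open intervals. This gives the condition on $\rho$.

Apply a Schur complement, then the first result with (4), then the Sherman–Morrison formula:
$$\frac{s^{\mathsf T}(K-z)^{-1}s}{n}=\frac{-1}{z\big(1+\bar x^{\mathsf T}(V-z)^{-1}\bar x\big)}\simeq\frac{q}{1+q\,\mu^{\mathsf T}(I+qC)^{-1}\mu}=\int\frac{q}{1+\theta q}\,\omega_n(d\theta).$$
Here $\simeq$ means that the difference tends to zero in probability. Hence $\nu=\int\nu_\theta\,\omega(d\theta)$, where $\nu_\theta$ is the probability measure with Stieltjes transform $q/(1+\theta q)$. In particular, $\nu_0=\rho$.

For $\theta>0$ as in the statement, (4) shows that $1+\theta q$ vanishes only at $\psi(\theta)$. Differentiating $q(\psi(\theta))=-1/\theta$ shows that $\nu_\theta$ has mass $1/(\theta^2q')=\psi'(\theta)$ there. Elsewhere on $\mathbb R\setminus\{0\}$ it has density $|1+\theta q|^{-2}$ with respect to $\rho$. Since $\rho(\{0\})>0$, the proposition follows. ∎

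*Distinct gaps in Mixture A.* If $\psi(2i)$ and $\psi(2j)$ were in one gap, with $i<j$, then $q$ would take the value $-1/(2i+1)$ in that gap. This contradicts (4).

*The hypothesis of Theorem 1(b).* Replace $\mu$ by $\mu\sqrt{\chi^2_{n-1}/n}$, with an independent chi-square variable. This changes $K$ by $o_{\mathbb P}(1)$ in norm and turns $XPX^{\mathsf T}$ into a Wishart matrix with covariance $\Sigma$. With finitely many fixed spikes, the spike eigenvalues of the normalized Wishart matrix converge, and the others are confined to any neighbourhood of the bulk (Baik & Silverstein, 2006).

## S2. The labelled subspace

Let $\mathcal U$ consist of the vectors supported on the unlabelled points and summing to zero. Let $\mathcal L$ be its orthogonal complement in $1_n^\perp$. Then $\dim\mathcal L=n_l$, $y\in\mathcal L$, $\|\Pi_{\mathcal L}s-y\|=o(\sqrt n)$, and
$$R^2(f)=\frac{(s^{\mathsf T}\Pi_{\mathcal U}f)^2}{\|\Pi_{\mathcal U}f\|^2\,\|\Pi_{\mathcal U}s\|^2},\qquad \frac{\|\Pi_{\mathcal U}s\|^2}{n}\to1-\gamma.$$
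The law of $K$ is invariant under conjugation by orthogonal maps fixing $1_n$ and $s$. A fixed subspace of $\mathcal W$ may therefore be treated as uniformly random and independent of $K$.

**Lemma 1.** *With high probability, for all intervals $I$ and all unit vectors $v,v'\in\mathcal L$,*
$$v^{\mathsf T}1_I(K)v'=\rho(I)\,v^{\mathsf T}v'+O(\sqrt\gamma),\qquad s^{\mathsf T}1_I(K)v=O(\sqrt{\gamma n}).$$
*The implied constants are absolute.*

*Proof.* Write
$$\frac{\Pi_{\mathcal L}s}{\|\Pi_{\mathcal L}s\|}=\sqrt{\gamma_n}\,\frac{s}{\sqrt n}+\sqrt{1-\gamma_n}\,e,$$
where $\gamma_n\to\gamma$ and $e\in\mathcal W$ is a unit vector. Map the left side to $e$ and fix $\mathcal L\cap s^\perp$. This is an isometry of $\mathcal L$ onto a subspace $\mathcal L'\subset\mathcal W$, and it moves unit vectors by $O(\sqrt\gamma)$. It suffices to treat $\mathcal L'$, which we take uniformly random.

Fix $K$ and $I$. The functions $v^{\mathsf T}1_I(K)v$ and $s^{\mathsf T}1_I(K)v/\sqrt n$ are 2-Lipschitz on the unit sphere of $\mathcal W$. Their means are $\rho_n(I)+O(1/n)$ and $0$. Concentration on the sphere and a $1/4$-net of size $9^{n_l}$ bound their deviations on $\mathcal L'$ by $O(\sqrt\gamma)$, except with probability $O(e^{-n_l})$.

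There are at most $n^2$ distinct projectors $1_I(K)$, so a union bound applies. Finally, $\sup_I|\rho_n(I)-\rho(I)|\to0$, because the only atom of $\rho$ is at $0$ and $(0,b_0)$ contains no eigenvalue. ∎

By summation by parts, the lemma extends to any function $\chi$ of bounded variation in place of $1_I$. Then $\rho(I)$ becomes $\int\chi\,d\rho$, and the errors are multiplied by $O(\sup|\chi|+\operatorname{Var}\chi)$.

## S3. Reduction to a separation problem

Write $h=1/g$, with $|h|=\infty$ at the zeros of $g$. Constant regularizers give $f_u=0$ and are ignored.

**Lemma 2.** *Fix $\delta\in(0,1/8)$ and put $\kappa=\frac12\gamma^{-1/2+2\delta}$. Consider regularizers for which $gg'$ has at most $D$ distinct real zeros, where $1\le D=O(L)$.*

*For small $\gamma$, the following holds with high probability. For every such $g$ and every solution $f$ of (2), there are $c\in\mathbb R$ and $r>0$ such that the sets*
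$$\mathcal X=\{t\in\operatorname{supp}\rho:|h(t)-c|\le r\},\qquad \mathcal Y=\{t\in[0,\Lambda]:|h(t)-c|\ge\kappa r\}$$
*satisfy*
$$\rho(\mathcal X)\ge1-o(1),\qquad R^2(f)\le\nu_{\rm out}(\mathcal Y^\gamma)+o(1).$$
*The error terms are deterministic and do not depend on $g$ or $f$.*

*Proof.* If $\Pi_{\mathcal U}f=0$, take $c=0$ and $r$ large. Otherwise normalize $v=\Pi_{\mathcal U}f$ to unit length, and write $Pf=v+z'$ with $z'\in\mathcal L$. By (2), the vector $z=g(K)Pf=Pg(K)f$ also lies in $\mathcal L$. Define
$$F(t)=h(t)z-z',$$
with $\|F(t)\|=\infty$ at the zeros of $g$. Whenever $g(\ell_i)\ne0$,
$$u_i^{\mathsf T}v=u_i^{\mathsf T}F(\ell_i). \tag{5}$$

Choose orthonormal $v_1,v_2\in\mathcal L$ whose span contains $z$ and $z'$. Between consecutive zeros of $gg'$, the point $F(t)$ moves monotonically along a line in this plane. So for any $T>0$, we can partition $[0,\Lambda]$ into the zeros of $g$ and $O(D)$ intervals, possibly single points, with two properties. On each interval $h$ is monotone, and either $\|F\|>T$ throughout or $\|F\|\le T$ throughout.

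*Intervals with $\|F\|>T$.* On such an interval $I$, write $F/\|F\|=v_1\cos\vartheta+v_2\sin\vartheta$. The angle $\vartheta$ is monotone and varies by at most half a turn. By (5) and Lemma 1,
$$T^{-2}\|1_I(K)v\|^2\ge\sum_{\ell_i\in I}\frac{(u_i^{\mathsf T}F(\ell_i))^2}{\|F(\ell_i)\|^2}=\rho(I)+O(\sqrt\gamma).$$
The zeros of $g$ have no $\rho$-mass, since $g(0)\neq0$. Summing over the intervals gives
$$\rho\{\|F\|>T\}\le T^{-2}+O(D\sqrt\gamma). \tag{6}$$

*Intervals with $\|F\|\le T$.* Both coordinates of $F$ are monotone and bounded by $T$ there. By (5) and Lemma 1, $s^{\mathsf T}1_I(K)v=O(T\sqrt{\gamma n})$. Using Cauchy–Schwarz on the rest of the spectrum,
$$|s^{\mathsf T}v|/\sqrt n\le\nu_n\{\|F\|>T\}^{1/2}+O(DT\sqrt\gamma). \tag{7}$$

Take $T_0=\gamma^{-\delta}$ in (6) and $T_1=\gamma^{-1/2+\delta}$ in (7). Then $\rho\{\|F\|>T_0\}=o(1)$. In particular $\|F(0)\|\le T_0$, because $\rho$ has an atom at $0$. With $A=\{t\in[b_0,\Lambda]:\|F(t)\|>T_1\}$, we obtain
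$$R^2\le\nu_n(A)+o(1).$$

Convergence in the Prokhorov metric gives $\nu_n(A)\le\nu(A^\gamma)+\gamma$ with high probability, for all Borel sets at once. Our set $A$ consists of $O(D)$ intervals, stays away from $0$, and has $\rho(A)=o(1)$. Hence $\rho(A^\gamma)=o(1)$, and Assumption 1 gives
$$\nu(A^\gamma)=\nu_{\rm out}(A^\gamma)+o(1).$$

If $z\ne0$, write $\|F\|^2=\|z\|^2(h-c)^2+r_0^2$, where $0\le r_0\le\|F(0)\|\le T_0$. Set $r=T_0/\|z\|$. Then $\mathcal X$ contains $\operatorname{supp}\rho\cap\{\|F\|\le T_0\}$. Also $\mathcal Y\supset A$, since $T_1^2-T_0^2\ge T_1^2/4$.

If $z=0$, then $A$ consists of zeros of $g$. In that case take $c=0$ and $r$ large enough that $\rho(\mathcal X)\ge1-\gamma$. ∎

The remaining impossibility arguments are deterministic. They use $|B\setminus\mathcal X|=o(1)$, and the following consequence of the definitions:
$$|h(w)-h(t)|\ge\tfrac{\kappa-1}2\,|h(t)-h(t')|\qquad(t,t'\in\mathcal X,\ w\in\mathcal Y). \tag{8}$$

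## S4. A sufficient condition for learning

**Lemma 3.** *For each small $\gamma$, suppose that $g(K)^{-1}=h(K)$ with high probability, where $h$ is continuous and $|h|\le2$. Let $\varphi$ be $h$ or $1-h$, and put $M_i=\int\varphi^i\,d\nu_{\rm out}$. Suppose that, for some $r>0$,*
$$\|\varphi\|_{\operatorname{supp}\rho}=o(\sqrt\gamma),\qquad M_1\ge r-o(1),\qquad M_2\le M_1+o(1).$$
*Then (1) with $\lambda=\gamma$ gives $\underline{\lim}\,R^2\ge r$. The correlation is positive if $\varphi=h$ and negative if $\varphi=1-h$.*

*Proof.* We have
$$f/\gamma=(g(K)+\gamma D_l)^{-1}y=h(K)y+O(\gamma^{3/2}\sqrt n).$$
Since $y\in\mathcal L$, we also have $\Pi_{\mathcal U}h(K)y=\pm\Pi_{\mathcal U}\varphi(K)y$.

Up to errors of norm $o(\sqrt n)$ as $n\to\infty$,
$$y=\gamma s+\sqrt{\gamma(1-\gamma)n}\;e,\qquad \Pi_{\mathcal U}s=s-y.$$
Here $e$ may be taken uniform on the unit sphere of $\mathcal W$ and independent of $K$. So, in probability,
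$$\tfrac1n(\Pi_{\mathcal U}s)^{\mathsf T}\varphi(K)y\to\gamma(1-\gamma)\Big(\int\varphi\,d\nu-\int\varphi\,d\rho\Big)=\gamma\big(M_1+o(1)\big),$$
$$\tfrac1n\|\varphi(K)y\|^2\to\gamma^2\int\varphi^2d\nu+\gamma(1-\gamma)\int\varphi^2d\rho=\gamma^2\big(M_2+o(1)\big).$$
Projection does not increase the norm. Hence, with high probability,
$$R^2\ge\frac{(M_1-o(1))^2}{M_1+o(1)}\ge r-o(1).\qquad∎$$

## S5. Proof of Theorem 1

*Impossibility.* Apply Lemma 2. Clearing denominators in (8) gives
$$|g(t)-g(w)|\,|g(t')|\ge\tfrac{\kappa-1}2\,|g(t)-g(t')|\,|g(w)|.$$
Fix $t\in\mathcal X$. Since $|\mathcal X|\ge|B|/2$, the Remez inequality provides $t'\in\mathcal X$ with
$$|g(t')-g(t)|\ge\big(|B|/(8\Lambda)\big)^d\,\|g-g(t)\|_{[0,\Lambda]}.$$
Therefore $\|g\|_{\mathcal Y}=O(\kappa^{-1})\,\|g\|_{[0,\Lambda]}$.

Take any sequence of such pairs $(g,\mathcal Y)$ with $\gamma\to0$. Along a subsequence, $g/\|g\|_{[0,\Lambda]}$ converges to a nonzero polynomial of degree at most $d$. The sets $\mathcal Y^\gamma$ eventually lie in any neighbourhood of its zeros. Hence $\limsup\nu_{\rm out}(\mathcal Y^\gamma)\le V_d$.

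*Attainment.* We may assume $V_d>0$. In both (a) and (b), $h=1$ at the chosen atoms and $h=O(\gamma^{3/4})$ on $\operatorname{supp}\rho$.

In (a), $0<h\le1$, so $M_2\le M_1$ and $M_1\ge V_d$.

In (b), $h=O(\gamma^{3/4})$ also holds at the other points of $F$, so $M_1,M_2\to V_d$. We modify $h$ away from a neighbourhood of $\operatorname{supp}\rho\cup F$ to make it continuous and bounded by 2.

In both cases Lemma 3 applies with $\varphi=h$. ∎

## S6. Proof of Theorem 2 and Conclusion 2

The next lemma rules out the third strategy of Section 3.2. Its proof is a variant of the classical two-constants argument.

**Lemma 4** (Two gains do not multiply). *Let $E_0,E_1$ be band sets and let $\max E_0<\xi<\min E_1$. Let $\pi$ have degree at most $d$, with $\pi(\xi)\neq0$ and*
$$\|\pi\|_{E_i}\le e^{-A_i}|\pi(\xi)|\qquad(i=0,1).$$
*Put $\Gamma_0=G_{E_0}(\min E_1)$ and $\Gamma_1=G_{E_1}(\max E_0)$. Then*
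$$A_0+A_1\le d\max(\Gamma_0,\Gamma_1).$$

*Proof.* Bernstein–Walsh gives $A_i\le dG_{E_i}(\xi)\le d\Gamma_i$. We may therefore assume that both $A_i$ are positive.

Let $u$ be the bounded harmonic function off $E_0\cup E_1$ with boundary values 1 on $E_0$ and 0 on $E_1$. By symmetry, assume $0<u(\xi)\le1/2$. The function
$$\log|\pi/\pi(\xi)|-dG_{E_0}+A_0u+(A_1+d\Gamma_0)(1-u)$$
is subharmonic off $E_0\cup E_1$ and bounded above near infinity. It is nonpositive on $E_0$. It is also nonpositive on $E_1$, where $G_{E_0}\ge\Gamma_0$.

By the maximum principle it is nonpositive at $\xi$. Since $G_{E_0}(\xi)\le\Gamma_0$, this gives
$$A_0u(\xi)+A_1(1-u(\xi))\le d\Gamma_0\,u(\xi).$$
The left side is at least $(A_0+A_1)u(\xi)$. ∎

**Upper bound.** Fix $\tau'>\tau$ and $\eta>0$. Choose $\delta$ with $(1/2-2\delta)/\tau>1/(2\tau')$, and apply Lemma 2.

The set $\mathcal Y$ consists of $O(d)$ intervals, so $|\mathcal Y^\gamma\setminus\mathcal Y|=o(1)$. Replace $\mathcal X$ by $\mathcal X\cap B$ and $\mathcal Y$ by $\mathcal Y\cap[b+\eta,\Lambda]$. By absolute continuity of $\nu_{\rm out}$,
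$$R^2\le\nu(\mathcal Y)+\nu((b,b+\eta])+o(1). \tag{9}$$
If $|\mathcal Y|\le1/d$, then $\nu(\mathcal Y)=o(1)$. Otherwise, we claim that there are band sets $E_0\subset\mathcal X$ and $E_1\subset\mathcal Y$, each omitting measure at most $1/d$, such that
$$d\max\{G_{E_0}(\min E_1),\,G_{E_1}(\max E_0)\}\ge\log\kappa-O(\log d). \tag{10}$$
There are three cases. In the first two, $E_0$ and $E_1$ are $\mathcal X$ and $\mathcal Y$ without their isolated points.

*Case 1: $|c|\le4r$.* Then $|g|\ge1/(5r)$ on $\mathcal X$ and $|g|\le2/(\kappa r)$ on $\mathcal Y$. Bernstein–Walsh gives $dG_{E_1}(\max E_0)\ge\log(\kappa/10)$.

*Case 2: $|c|\ge\kappa r/4$.* The polynomial $1-cg=(h-c)/h$ has modulus at most $2r/|c|$ on $\mathcal X$. On $\mathcal Y$ its modulus is at least
$$\frac{\kappa r}{\kappa r+|c|}\ge\frac{\kappa r}{5|c|}.$$
Bernstein–Walsh gives $dG_{E_0}(\min E_1)\ge\log(\kappa/10)$.

*Case 3: $4r<|c|<\kappa r/4$.* Put $\epsilon_0=4r/(3|c|)$ and $\epsilon_1=4|c|/(3\kappa r)$. Both are at most $1/3$, and
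$$|1-cg|\le\epsilon_0\ \text{ on }\mathcal X,\qquad |cg|\le\epsilon_1\ \text{ on }\mathcal Y,\qquad \epsilon_0\epsilon_1\le2/\kappa.$$
Let $\pi=cg'$. Since $cg$ takes each value at most $d$ times,
$$\int_{\mathcal X}|\pi|\le2d\epsilon_0,\qquad \int_{\mathcal Y}|\pi|\le2d\epsilon_1.$$
Define $E_0=\{t\in\mathcal X:|\pi(t)|\le2d^2\epsilon_0\}$ and $E_1=\{t\in\mathcal Y:|\pi(t)|\le2d^2\epsilon_1\}$, without their isolated points. By Markov's inequality, each omits measure at most $1/d$.

The function $cg$ changes by at least $1/3$ between $\max E_0$ and $\min E_1$. So $|\pi(\xi)|\ge1/(3\Lambda)$ at some point $\xi$ strictly between them. Lemma 4 with $A_i=-\log(6\Lambda d^2\epsilon_i)$ now proves (10).

In all three cases $|B\setminus E_0|=o(1)$. So $G_{E_0}\le G_B+o(1)$ by (3), and $\max E_0\to b$. The integral formula for the Green function gives
$$G_{E_1}(\max E_0)\le G_{E_1}(b)+(b-\max E_0)/\eta.$$
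Thus (10) yields, for small $\gamma$,
$$\Gamma(E_1)\ge\frac{1/2-2\delta}{\tau}-o(1)>\frac1{2\tau'}.$$
It follows that $\nu(\mathcal Y)\le\nu(E_1)+o(1)\le\mathcal R(\tau')+o(1)$. Insert this in (9), then let $\eta\downarrow0$ and $\tau'\downarrow\tau$.

**Lower bound.** Let $\Gamma(E)>1/(2\tau)$ and $\nu(E)>0$. In Algorithm 1, $2j=(\tau+o(1))L$.

In step 3, $G_E\ge\Gamma(E)$ on $[0,b]$. Therefore
$$h\le L\gamma^{\tau\Gamma(E)-o(1)}=o(\sqrt\gamma)\quad\text{on }\operatorname{supp}\rho,$$
while $h\ge1/(1+L^{-1})$ on $E$. Take $\varphi=h$.

In step 4, $1-h\le b^2\sqrt\gamma/L$ on $\operatorname{supp}\rho$. On $E$,
$$g\ge b^2L^{-1}\gamma^{1/2-\tau\Gamma(E)+o(1)}\to\infty.$$
Take $\varphi=1-h$.

In both cases $0\le\varphi\le1$, and $\varphi\to1$ uniformly on $E$. Lemma 3 gives $\underline{\lim}\,R^2\ge\nu(E)$. ∎

**Conclusion 2.** The formula for the Green function of an interval gives $\Gamma(J)=1/(2\tau_*)$. Theorem 2 with $E=J$ settles the case $\tau>\tau_*$.

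Now let $\tau<\tau'<\tau_*$. If $\nu(E_i)\to\nu(J)$ for band sets $E_i\subset(b,\infty)$, then $|J\setminus E_i|\to0$. So $\limsup\min E_i\le\min J$, and by (3),
$$\limsup\Gamma(E_i)\le\Gamma(J)<\frac1{2\tau'}.$$
Hence $\mathcal R(\tau+)\le\mathcal R(\tau')<\nu(J)$. ∎

## S7. Proof of Theorem 3

For $g(t)=(\alpha-t)^m$, Lemma 2 applies with $D=1$, whatever $m$ is. Since $\rho(\mathcal X)\to1$, every point of $\operatorname{supp}\rho$ is within $\eta$ of $\mathcal X$, for some deterministic $\eta=o(1)$.

Put $d_\alpha=\operatorname{dist}(\alpha,\operatorname{supp}\rho)$. Below, the $c_i$ with $i\ge1$ are positive constants depending only on $B$ and $\Lambda$. As $B$ contains an interval, we can choose $t,t'\in\mathcal X$ with
$$|\alpha-t|\le d_\alpha+\eta,\qquad |\alpha-t'|\ge|\alpha-t|+c_1.$$
For $w\in\mathcal Y$, inequality (8) gives
$$\Big|\frac{h(w)}{h(t)}-1\Big|\ge\frac{\kappa-1}2\Big(1-\Big|\frac{\alpha-t}{\alpha-t'}\Big|^m\Big)\ge c_2\,\kappa\min\Big(1,\frac{m}{|\alpha|+\Lambda}\Big).$$

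If $|\alpha|\ge4\Lambda m$, the left side equals $\big|(1+\frac{w-t}{\alpha-w})^m-1\big|=O(m/|\alpha|)$. This contradicts the inequality for large $\kappa$, so $\mathcal Y$ is empty. Otherwise the inequality gives $|h(w)/h(t)|\ge c_3\kappa$. In every case,
$$|w-\alpha|\le(c_3\kappa)^{-1/m}(d_\alpha+\eta)\qquad(w\in\mathcal Y). \tag{11}$$

*Arbitrary order.* The interval $(\alpha-d_\alpha,\alpha+d_\alpha)$ is empty or lies in one gap. By (11), $\mathcal Y^\gamma$ lies in the union of one gap and the closed $(\eta+\gamma)$-neighbourhood of $\operatorname{supp}\rho$. The $\nu_{\rm out}$-mass of this neighbourhood tends to zero. Lemma 2 gives the first assertion.

*Order $m\le\tau L$.* For small $\gamma$,
$$(c_3\kappa)^{-1/m}\le\beta:=e^{-(1/2-3\delta)/\tau}<1.$$
Suppose that $\nu_{\rm out}(\mathcal Y^\gamma)\to\nu(J)$ along a sequence $\gamma\to0$. Then $\mathcal Y$ contains points $w_1\to a$ and $w_2\to a'$. By (11),
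$$|w_i-\alpha|\le\beta(|\alpha-b|+\eta),$$
which forces $\alpha>b$. It follows that
$$w_1-b+\eta\ge(1-\beta)(\alpha-b+\eta),\qquad w_2-b+\eta\le(1+\beta)(\alpha-b+\eta).$$
Dividing and passing to the limit gives $(a'-b)/(a-b)\le(1+\beta)/(1-\beta)$, that is,
$$\frac1\beta\le1+\frac{2(a-b)}{|J|}.$$
This fails for the stated $\tau$ once $\delta$ is small. So $\nu_{\rm out}(\mathcal Y^\gamma)$ stays below $\nu(J)$ by a fixed amount, and Lemma 2 gives the second assertion. ∎
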